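# On Learning Group Sufficiency from Two Samples per Subgroup

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small a group sufficiency gap can be learned from $k$ subgroups with $m$ samples each. Shui et al. bound the gap by $4\Delta$, where $\Delta$ is the distance from the predictor to the subgroup Bayes predictors. This is informative only when those predictors nearly agree. We first replace $4\Delta$ by the sharp bound $2\Delta(1-\Delta)$ for $\Delta\le 1/2$. We then remove the need for agreement. If a class of complexity $d\le k$ contains a predictor that is calibrated on every subgroup, then any $m\ge2$ suffices to learn a predictor of comparable accuracy with gap
$$O\Big(\big(\tfrac{d}{km^3}\big)^{1/6}+\big(\tfrac{d}{km^2}\big)^{1/5}\Big).$$
For $k\ge\max\{4d,50\sqrt m\}$, this rate is optimal up to a constant, even among learners that output arbitrary randomized predictors. With $m=1$, no learner can guarantee a vanishing gap. For classes with no calibrated member, we prove an oracle inequality that is optimal up to a factor $O(\log^3k)$ in the same range.

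## 1 Introduction

Learned risk scores are often shared by many subgroups, such as hospitals, regions or individual users. A basic fairness requirement is *group sufficiency*: a given score should indicate the same risk in every subgroup. This is hard to verify when there are many subgroups and each contributes only a few samples.

Shui et al. [1] approach this setting through the inequality
$$\mathbf{Suf}_f\le 4\,\mathbb E|f-f_A^{\rm Bayes}|,\tag{1}$$
where $\mathbf{Suf}_f$ is the group sufficiency gap and $f_A^{\rm Bayes}=\mathbb E[Y|X,A]$. When the subgroup Bayes predictors differ, the right side is large for every $f$, including perfectly fair ones. They list this case as a limitation and suggest that handling it calls for collecting enough data in each subgroup.

We show that two samples per subgroup are enough, provided that there are many subgroups. Our contributions are as follows.

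**Sharp control of group sufficiency.** We give the best possible form of (1) (Theorem 4.1). It also holds with the Bayes distance replaced by the smaller calibration gap.

**Algorithmic contribution.** We derive an upper bound on the gap that is computed from the data and holds uniformly over a class (Theorem 5.1). Constraining it yields a fair and accurate predictor, with no similarity assumption on the subgroups (Theorem 5.2). The statistical error vanishes as $k\to\infty$ for every fixed $m\ge2$.

**Optimality.** We prove a matching lower bound against all learners (Theorem 6.1). For example, when $m=2$ and the class contains a calibrated predictor, $\Theta(d/\varepsilon^6)$ subgroups are necessary and sufficient for gap $\varepsilon$. When $m=1$, no number of subgroups suffices (Proposition 6.2).

## 2 Related Work

**Group sufficiency.** Liu, Simchowitz and Hardt [2] bounded the sufficiency and calibration gaps by the square root of the excess risk over $f_A^{\rm Bayes}$, and (1) builds on their argument. Both bounds stay away from zero when the subgroup Bayes predictors differ. Later work treats label bias [3] and optimal decisions from given group-calibrated scores [4].

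**Multicalibration.** Multicalibration [5] has sample complexity $\widetilde\Theta(\varepsilon^{-3})$ for polynomially many groups [6]. For a group family of VC dimension $D$, $\widetilde O(\varepsilon^{-3}+D\varepsilon^{-2})$ samples suffice [7, 8]. In that setting the groups are known functions of the input, whereas our predictor does not observe $A$. Moreover, summing the errors of $k$ disjoint subgroups corresponds to $D=k$, so these bounds need $m\gtrsim\varepsilon^{-2}$. From the lower bounds in [6, 8] we borrow the idea of adding groups that stop a predictor from merging score levels.

**Few samples per subgroup.** Monteiro Paes et al. [9] test a fixed model for parity of one scalar metric, using $O(\varepsilon^{-4})$ samples taken two per subgroup. This is the closest precedent for using two samples. Sufficiency also conditions on a continuous score that the learner chooses, and we show that learning it costs $\varepsilon^{-6}$. Li and Yang [10] study minimax rates for fitting a separate recalibration map to each of many units. We learn one shared predictor.

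**Distribution testing.** Our statistic adapts the closeness tester of Diakonikolas et al. [11]. Lemma B.1 is a fixed-sample counterpart of their Claim 3.4 (see also [12]), and it starts from a known identity [13]. Calibration testing was connected to two-sample testing in [14]. Our exponents are the ones that [11] suggests for *testing* on $k/\varepsilon$ cells. A learner, however, can choose its own cells, and the main new step of our lower bound shows that this freedom does not help. We combine that step with two established devices: hiding light cells among heavy ones [15], and moment matching as used in tolerant testing [16].

## 3 Preliminaries

We use the setting of [1]. The triple $(X,Y,A)$ has law $\mathcal D$, with $Y\in\{0,1\}$. Except in Theorem 4.1, $A$ is uniform on $k$ subgroups. For each subgroup $a$ we independently observe $m$ i.i.d. samples $(x_i^a,y_i^a)$ from $\mathcal D(\cdot|A=a)$. A predictor is a map $f:\mathcal X\to[0,1]$. A randomized predictor draws its score from a law that depends only on $x$. Logarithms are natural.

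**Definition 3.1** (Gaps [1, 2]). The sufficiency gap, calibration gap and Bayes distance of $f$ are
$$\mathbf{Suf}_f=\mathbb E\big|\mathbb E[Y|f(X)]-\mathbb E[Y|f(X),A]\big|,$$
$$\mathbf{Cal}_f=\mathbb E\big|f(X)-\mathbb E[Y|f(X),A]\big|,\qquad \Delta_f=\mathbb E\big|f(X)-f_A^{\rm Bayes}(X)\big|.$$
We call $f$ *calibrated* if $\mathbf{Cal}_f=0$.

**Definition 3.2** (Complexity). A class $\mathcal F$ has complexity at most $d$ if, on any $2(km)^2$ pairs $(x_l,t_l)$, it produces at most $2^d$ vectors $(\mathbf 1\{f(x_l)\ge t_l\})_l$.

A class of size $2^d$ qualifies. By Sauer's lemma, a class of pseudo-dimension $p$, such as a fixed ReLU architecture, has $d=O(p\log(km))$. We assume the usual measurability of suprema.

Accuracy is measured by $\mathcal L(f)=\mathbb E\,\ell(f(X),Y)$, where $\ell\in[0,1]$ is $C_\ell$-Lipschitz in the score. This covers the square loss and the clipped, rescaled cross-entropy.

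## 4 Sharp upper bound of group sufficiency gap

Let $\psi(t)=2t(1-t)$ for $t\le1/2$, and $\psi(t)=1/2$ for $t>1/2$.

**Theorem 4.1.** *For every $\mathcal D$ and every $f$,*
$$\mathbf{Suf}_f\le\psi(\mathbf{Cal}_f)\le\psi(\Delta_f)\le2\Delta_f.$$
*For each $t\in[0,1/2]$, there is a distribution on which some $f$ has $\mathbf{Cal}_f=\Delta_f=t$ and every predictor has sufficiency gap $\psi(t)$.*

The proof (Appendix A) refines the classical comparison between deviations from the mean and from the median.

**Underlying assumption.** No bound in terms of $\Delta_f$ alone can handle dissimilar subgroups. Let $X=(s_1,s_2)$ be uniform on $\{\pm1\}^2$ in every subgroup, and let
$$f_a^{\rm Bayes}=\tfrac12+\tfrac{s_1}8+\tfrac{(2+\xi_a)s_2}8,$$
where $\xi_a=1$ on half of the subgroups and $\xi_a=-1$ on the rest. Every $f$ has $\Delta_f\ge1/8$, so (1) is vacuous. The pooled Bayes predictor minimizes both $\Delta_f$ and the cross-entropy, and its gap is $1/8$. Yet $\frac12+\frac{s_1}8$ is calibrated and has gap zero.

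We therefore use $\mathbf{Cal}_f$ as the benchmark. This loses little, because the relabelled score $g=\mathbb E[Y|f(X)]$ satisfies $\mathbf{Cal}_g\le\mathbf{Suf}_f$ by Jensen's inequality. Over all predictors, it follows that $\inf\mathbf{Cal}\le\inf\mathbf{Suf}\le2\inf\mathbf{Cal}$.

## 5 Principled Approach

Throughout this section, $m\ge2$, $h=\lfloor m/2\rfloor$, and $\mathcal F$ has complexity at most $d$. Proofs are in Appendix B.

### 5.1 Measuring calibration with limited samples

Split $[0,1]$ into the intervals $I_b=[\frac{b-1}B,\frac bB)$, $b=1,\dots,B$, with the last one closed. Let $[f]$ round $f$ to the midpoint of its interval. When $m$ is small, the label average within one subgroup and one interval is mostly noise. Instead of estimating it, we measure whether two halves of a subgroup err in the same direction.

Draw independent uniform variables $U_i^a\in[0,1]$, shared by all $f$. Set
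$$R_{ab}=\sum_{i=1}^h\big(y_i^a-\mathbf 1\{U_i^a\le f(x_i^a)\}\big)\,\mathbf 1\{f(x_i^a)\in I_b\},$$
and define $R'_{ab}$ in the same way from $i=h+1,\dots,2h$. The statistic is
$$T_f=\frac1{2kh}\sum_{a,b}\big(|R_{ab}+R'_{ab}|-|R_{ab}-R'_{ab}|\big).$$
Let $\hat{\mathcal L}$ be the empirical loss on the same $2kh$ samples, and put
$$\rho=\frac Bh+\sqrt{\frac{3B}h},\qquad e_\delta=8\sqrt{\frac{d+\log(4/\delta)}{km}}.$$

### 5.2 Upper bound from the data

**Theorem 5.1.** *Fix $B\le km$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies the following, with $u_f=T_f+e_\delta$:*
$$\mathbf{Suf}_{[f]}\le2u_f+6\sqrt{\rho u_f}+\frac1B,\qquad 0\le u_f\le\mathbf{Cal}_f+2e_\delta,\qquad|\hat{\mathcal L}([f])-\mathcal L([f])|\le e_\delta.$$

There is also a PAC-Bayes form, for a predictor drawn from a learned distribution $Q$. Unlike the randomized bound in [1], it contains no unknown approximation term.

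**Corollary 5.1.** *Fix $B$ and a data-independent prior $Q_0$. With probability at least $1-\delta$, for all $Q$,*
$$\mathbb E_{f\sim Q}\mathbf{Suf}_{[f]}\le2u_Q+6\sqrt{\rho u_Q}+\frac1B,\qquad u_Q=\mathbb E_{f\sim Q}T_f+5\sqrt{\frac{\mathrm{KL}(Q\|Q_0)+\log(2/\delta)}{km}}.$$

### 5.3 Learning a fair and informative predictor

Balancing the last two terms of the bound leads to the function
$$\omega_m(u)=(u/m)^{1/3}+(u^2/m)^{1/5}.$$

> **Algorithm 1.** Input: the samples, $\mathcal F$, a tolerance $\tau\ge0$, and $\delta$.
> 1. Set $u=\tau+2e_\delta$, $\omega=\omega_m(u)$ and $B=\lceil1/\omega\rceil$.
> 2. Find $g$ minimizing $\hat{\mathcal L}([g])$ over $\{g\in\mathcal F:T_g\le\tau+e_\delta\}$. If this set is empty, take any $g$.
> 3. Return $\hat f=[g]$.

**Theorem 5.2** (Fairness and accuracy). *Suppose $\mathcal F_\tau=\{f\in\mathcal F:\mathbf{Cal}_f\le\tau\}$ is nonempty. With probability at least $1-\delta$,*
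$$\mathbf{Suf}_{\hat f}\le2u+21\,\omega_m(u),\qquad \mathcal L(\hat f)\le\inf_{f\in\mathcal F_\tau}\mathcal L(f)+2e_\delta+\frac{C_\ell\,\omega}2.$$
*For the square loss, the last term can be replaced by $\omega^2/4+\tau\omega$.*

**Discussions.** (a) For fixed $\delta$ and $1\le d\le k$, subadditivity of $\omega_m$ gives
$$\mathbf{Suf}_{\hat f}\le2\tau+O\Big(\omega_m(\tau)+\big(\tfrac d{km^3}\big)^{1/6}+\big(\tfrac d{km^2}\big)^{1/5}\Big).\tag{2}$$
The last two terms cross at $m=(k/d)^{1/3}$. By the example in Theorem 4.1, the coefficient $2$ cannot be lowered.

(b) In the example of Section 4, any fixed class of finite pseudo-dimension containing $\frac12+\frac{s_1}8$ allows $\tau=0$. The learned gap then tends to zero with $m=2$.

(c) The fairness guarantee does not require knowing $\tau$. Apply Theorem 5.1 at level $\delta/(km)$ to every $B\le km$, and minimize its first bound over $(f,B)$. This gives the fairness bound of Theorem 5.2 with $\tau=\inf_{\mathcal F}\mathbf{Cal}_f$ and with $e_{\delta/(km)}$ in place of $e_\delta$.

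## 6 Lower bound of group sufficiency gap

In this section, a learner knows $\mathcal F$ and $\tau$. It may return any predictor, including a randomized one or one outside $\mathcal F$.

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $d\ge1$, $m\ge2$ and $k\ge\max\{4d,50\sqrt m\}$ be integers, and let $\tau\in[0,1/2]$. There is a class $\mathcal F$ of at most $2^d$ predictors such that, for every learner, some $\mathcal D$ with $\mathcal F_\tau\neq\emptyset$ gives*
$$\mathbf{Suf}_{\hat f}\ge c\Big(\tau+\frac{\omega_m(\tau)}{\log^3k}+\big(\tfrac d{km^3}\big)^{1/6}+\big(\tfrac d{km^2}\big)^{1/5}\Big)$$
*with probability at least $1/20$.*

In this range, (2) is therefore optimal up to a constant when $\tau=0$, and up to $O(\log^3k)$ for every $\tau$.

**Proposition 6.2.** *Let $m=1$ and $k\ge50$. There is a class of two predictors such that, for every learner, some $\mathcal D$ with $\mathcal F_0\ne\emptyset$ gives $\mathbf{Suf}_{\hat f}\ge2^{-11}$ with probability at least $1/4$.*

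**Discussions.** The construction (Appendix C) has two kinds of subgroups. The first kind forces the learner to give distinct scores to certain *anchor* inputs. The second kind has subgroup-specific biases at the anchors. These biases cancel only if each anchor shares its score with the correct *satellite* input. A small gap therefore requires identifying the correct matching, which is a testing problem.

## 7 Conclusion

Group sufficiency can be learned without similar Bayes predictors and without large subgroups. Two samples per subgroup are necessary and sufficient. With many subgroups, we determined the optimal rate up to a constant for classes that contain a calibrated predictor, and up to logarithms in general.

## Discussion on Limitations

(1) Our results are statistical. We do not claim that Step 2 of Algorithm 1 is efficient for neural networks, and we report no experiments. (2) The lower bound needs $k\ge\max\{4d,50\sqrt m\}$, and it leaves a logarithmic gap for $\tau>0$. (3) The rates are worst-case. If the subgroup Bayes predictors coincide and lie in $\mathcal F$, loss minimization together with Theorem 4.1 can converge faster. (4) Accuracy is compared with $\mathcal F_\tau$ rather than $\mathcal F$, since the most accurate predictor need not be fair.

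## A Proof of Theorem 4.1

We first show that for a random $Z\in[0,1]$ and a constant $c$,
$$\mathbb E|Z-\mathbb EZ|\le\psi(\mathbb E|Z-c|).$$
We may assume that $Z$ is not constant. Let $p=\Pr(Z>\mathbb EZ)$ and $q=\min\{p,1-p\}$. Let $z_+$ and $z_-$ be the conditional means of $Z$ on $\{Z>\mathbb EZ\}$ and on its complement, and put $w=z_+-z_-\le1$. By Jensen's inequality,
$$\mathbb E|Z-c|\ge p|z_+-c|+(1-p)|z_--c|\ge qw.$$
Also $\mathbb E|Z-\mathbb EZ|=2q(1-q)w\le\psi(qw)$. The claim follows because $\psi$ is nondecreasing.

Apply the claim conditionally on $f(X)$, with $Z=\mathbb E[Y|f(X),A]$ and $c=f(X)$. Concavity of $\psi$ gives $\mathbf{Suf}_f\le\psi(\mathbf{Cal}_f)$. The tower rule gives $Z-f=\mathbb E[f_A^{\rm Bayes}-f\,|\,f(X),A]$, so $\mathbf{Cal}_f\le\Delta_f$.

For tightness, let $X$ be constant. Let $Y=1$ on subgroups of total mass $t$, and $Y=0$ elsewhere. Then $f\equiv0$ has $\mathbf{Cal}_f=\Delta_f=t$, and every predictor has gap $\mathbb E|Y-t|=2t(1-t)$. ∎

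## B Proofs of the finite-sample upper bounds

**Lemma B.1.** *Let $R$ be a sum of $h$ i.i.d. variables in $\{-1,0,1\}$, each with mean $\mu$ and second moment $q$. Let $R'$ be an independent copy of $R$. Put $\nu=h|\mu|$, $s=1+\sqrt{3hq}+\nu$ and $D=\frac12\mathbb E(|R+R'|-|R-R'|)$. Then*
$$\max\Big\{\frac{4\nu^2}{9s},\ \nu-\sqrt{hq/2}\Big\}\le D\le\nu.$$

*Proof.* By symmetry, assume $\mu\ge0$. Let $\phi_t(x)=\mathbf 1\{x>t\}-\mathbf 1\{x<-t\}$. Then
$$\tfrac12(|x+y|-|x-y|)=\int_0^\infty\phi_t(x)\phi_t(y)\,dt.$$
Hence $D=\int_0^\infty g^2$, where $g(t)=\mathbb E\phi_t(R)$. Each summand stochastically dominates its negative, so $0\le g\le1$. Since $\int_0^\infty g=\nu$, we get $D\le\nu$. Next,
$$\int_0^\infty3t^2g(t)\,dt=\mathbb ER^3=h\mu+3h(h-1)q\mu+h(h-1)(h-2)\mu^3\le\nu s^2.$$
Thus $\int_s^\infty g\le\nu/3$ and $\int_0^sg\ge2\nu/3$. Cauchy–Schwarz gives $D\ge4\nu^2/(9s)$. The remaining bound follows from $\mathbb E|R+R'|\ge2\nu$ and $\mathbb E|R-R'|\le\sqrt{2hq}$. ∎

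### B.1 Proof of Theorem 5.1

**Step 1: the mean.** Fix $f$ and write $t=\mathbb ET_f$. The summands of $R_{ab}$ have mean
$$\mu_{ab}=\mathbb E[(Y-f)\mathbf 1\{f\in I_b\}\,|\,A=a],$$
and their second moments satisfy $\sum_bq_{ab}\le1$, so $\sum_b\sqrt{q_{ab}}\le\sqrt B$. Put $G=\frac1k\sum_{a,b}|\mu_{ab}|$. Then $G\le\mathbf{Cal}_f$ and $\mathbf{Cal}_{[f]}\le G+\frac1{2B}$.

In the notation of Lemma B.1,
$$t=\frac1{kh}\sum_{a,b}D_{ab},\qquad G=\frac1{kh}\sum_{a,b}\nu_{ab},\qquad\frac1{kh}\sum_{a,b}s_{ab}\le\rho+G.$$
The lemma gives $0\le t\le G\le t+\rho$. Together with Cauchy–Schwarz, it also gives $G^2\le\frac94t(\rho+G)$, hence $G\le\frac94t+\frac32\sqrt{t\rho}$.

Use the first upper bound on $G$ when $t\ge\rho$, and the second when $t<\rho$. In both cases $G\le t+3\sqrt{t\rho}$. By Theorem 4.1,
$$0\le t\le\mathbf{Cal}_f,\qquad\mathbf{Suf}_{[f]}\le2t+6\sqrt{\rho t}+1/B.\tag{3}$$

**Step 2: uniform deviation.** We use the bounded differences inequality [17]. If $F$ is a function of $n$ independent variables and changing one of them changes $F$ by at most $c$, then $F-\mathbb EF$ is sub-Gaussian with variance proxy $nc^2/4$.

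Here $T_f$ depends on $n=2kh\ge2km/3$ independent triples $(x,y,U)$. Changing one triple moves the array $(R_{ab},R'_{ab})$ by at most $2$ in $\ell_1$ norm. It therefore moves both $T_f$ and $\Phi=\sup_f|T_f-\mathbb ET_f|$ by at most $4/n$.

Let $S'$ be an independent copy of the sample $S$. Then $\mathbb E\Phi\le\mathbb E\sup_f|T_f(S)-T_f(S')|$. Swap corresponding triples of $S$ and $S'$ according to independent fair signs, which preserves their joint law.

Given $(S,S')$, each difference is an odd function of the signs, so it has mean zero. It has bounded differences $8/n$. It depends on $f$ only through at most $2nB$ threshold comparisons, so at most $2^d$ distinct functions occur. The sub-Gaussian maximal inequality gives $\mathbb E\Phi\le\sqrt{32(d+1)\log2/n}$. Hence, with probability at least $1-\delta/2$,
$$\Phi\le\sqrt{\frac{32(d+1)\log2}n}+\sqrt{\frac{8\log(2/\delta)}n}\le\sqrt{\frac{40(d+\log(4/\delta))}n}\le e_\delta.$$
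The same argument applies to $\hat{\mathcal L}([f])$. On both events, $\mathbb ET_f\le u_f\le\mathbb ET_f+2e_\delta$ for all $f$, and (3) completes the proof. ∎

### B.2 Proof of Corollary 5.1

The variable $V_f=\mathbb ET_f-T_f$ is sub-Gaussian with variance proxy $4/n$, so $\mathbb E\exp(nV_f^2/16)\le\sqrt2$. Average over $Q_0$, then apply Markov's inequality, the Donsker–Varadhan inequality and Jensen's inequality. With probability at least $1-\delta$, for all $Q$,
$$\tfrac n{16}(\mathbb E_QV_f)^2\le\mathrm{KL}(Q\|Q_0)+\log(2/\delta).$$
Thus $\mathbb E_Q\mathbb ET_f\le u_Q$. Now average (3), whose right side is concave and increasing in $t$. ∎

### B.3 Proof of Theorem 5.2

Since $u\ge(km)^{-1/2}$, we have $B\le km$. On the event of Theorem 5.1, every $f\in\mathcal F_\tau$ is feasible, and the selected $g$ has $u_g\le u$.

The fairness bound is trivial if $\omega\ge1$. Otherwise $B\le2/\omega$. Using $h\ge m/3$, $u/m\le\omega^3$ and $u^2/m\le\omega^5$,
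$$\rho u\le\frac{6u}{m\omega}+\sqrt{\frac{18u^2}{m\omega}}\le11\omega^2.$$
So $\mathbf{Suf}_{\hat f}\le2u+(6\sqrt{11}+1)\omega\le2u+21\omega$.

For $f\in\mathcal F_\tau$, we have $\mathcal L(\hat f)\le\mathcal L([f])+2e_\delta$ and $|[f]-f|\le\omega/2$. This gives the accuracy bound. For the square loss,
$$\mathcal L([f])-\mathcal L(f)=\mathbb E([f]-f)^2+2\,\mathbb E\big[([f]-f)(f-\mathbb E[Y|f,A])\big]\le\omega^2/4+\tau\omega.\qquad∎$$

## C Proofs of the lower bounds

### C.1 The hard distributions

Fix an integer $B\le k/4$. Put $\gamma=1/(16B)$ and $v_b=3/8+(4b-2)\gamma$. The inputs are *anchors* $z_b^s$ and *satellites* $x_{jb}^s$, for $b\le B$, $j\le d$ and $s=\pm1$. The class consists of the predictors
$$f_\theta(z_b^s)=v_b+s\gamma,\qquad f_\theta(x_{jb}^s)=v_b+\theta_js\gamma,\qquad\theta\in\{\pm1\}^d.$$

**Twin subgroups.** Let $K=\lfloor k/(4d)\rfloor$, so that $k/8\le dK\le k/4$. Each *block* $j\le d$ contains $K$ pairs of subgroups, called twins. We index the pairs by $i$ and write $j$ for the block of $i$.

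At each level $b$, pair $i$ has a *cell* $(W_{ib},\zeta_{ib},o_{ib})$ with $W_{ib}\ge1$, $|\zeta_{ib}|\le W_{ib}/8$ and $o_{ib}=\pm1$. Let $M_i=\sum_bW_{ib}\ge B$. Each twin draws level $b$ with probability $W_{ib}/M_i$, and then draws one of $z_b^\pm,x_{jb}^\pm$ uniformly. In twin $\iota=\pm1$, the label means are
$$\eta(z_b^s)=v_b+2s\gamma+\iota s\frac{\zeta_{ib}}{W_{ib}},\qquad\eta(x_{jb}^s)=v_b-\iota\,o_{ib}\,s\frac{\zeta_{ib}}{W_{ib}}.$$
These lie in $[1/4,3/4]$, and in $[3/8,5/8]$ when $\zeta_{ib}=0$.

**Anchor subgroups.** Each remaining subgroup is concentrated on one anchor $z_b^s$ and has label mean $v_b+s\gamma$. There are at least $k/2$ of them, so we can assign at least $k/(8B)$ to every anchor.

In a twin, the level set $\{f_\theta=v_b+s\gamma\}$ consists of $z_b^s$ and $x_{jb}^{\theta_js}$. Averaging their label means gives
$$\mathbf{Cal}_{f_\theta}=\frac2k\sum_{i,b}\frac{|\zeta_{ib}|}{M_i}\mathbf 1\{o_{ib}\ne\theta_j\}.\tag{4}$$

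The *mark* of a sample at level $b$ is its input and label. Let $P_b^0$ be the law of the mark when $\zeta=0$, with label means $\eta_0$. In general, the mark has density $1+(\zeta/W)g$ with respect to $P_b^0$, where
$$g=\pm\frac{Y-\eta_0}{\eta_0(1-\eta_0)}$$
and the sign depends on the input, on $\iota$ and on $o$. Under $P_b^0$, we have $\mathbb Eg=0$ and $\kappa_b:=\mathbb Eg^2\le5$.

### C.2 From learning to testing

**Lemma C.1.** *Every possibly randomized predictor $f$ determines numbers $\alpha_{bb'},\beta_{jbb'}\in[-1,1]$ such that, for all choices of the cells,*
$$\mathbf{Suf}_f\ge\frac\gamma{8B}\sum_b(1-\alpha_{bb})+\frac1k\sum_{i,b}\frac{|H_{ib}|}{2M_i},\qquad H_{ib}=\sum_{b'}\zeta_{ib'}(\alpha_{bb'}-o_{ib'}\beta_{jbb'}).$$

*Proof.* Let $w_v(x)$ be the density of $f(x)$ at $v$ with respect to a common dominating measure $dv$. Put $c_v=\mathbb E[Y|f(X)=v]$. Write $p_a$ and $\eta_a$ for the input law and the label means of subgroup $a$. Then
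$$\mathbf{Suf}_f=\frac1k\sum_a\int\Big|\sum_xw_v(x)p_a(x)(\eta_a(x)-c_v)\Big|\,dv.$$
Assign each $v$ to an anchor $z$ that maximizes $w_v(z)$, breaking ties in a fixed order. Let $V_b$ be the set of values assigned to $z_b^+$, and let $\bar w_b(x)=\Pr(f(x)\in V_b)$. Define
$$\alpha_{bb'}=\bar w_b(z_{b'}^+)-\bar w_b(z_{b'}^-),\qquad\beta_{jbb'}=\bar w_b(x_{jb'}^+)-\bar w_b(x_{jb'}^-).$$

*Anchor subgroups.* The values $v_b+s\gamma$ are at least $2\gamma$ apart, so at most one of them is at distance less than $\gamma$ from $c_v$. These subgroups therefore contribute at least
$$\frac\gamma{8B}\int\Big(\sum_zw_v(z)-\max_zw_v(z)\Big)dv=\frac\gamma{8B}\sum_z\Pr\big(f(z)\text{ is not assigned to }z\big).$$
The two probabilities for $z_b^+$ and $z_b^-$ sum to at least $1-\alpha_{bb}$.

*Twin subgroups.* For pair $i$, the two inner sums have the form $C_v\pm Z_v$, where $Z_v$ collects the terms containing $\zeta$. We have $|C_v+Z_v|+|C_v-Z_v|\ge2|Z_v|$ and $\int_{V_b}Z_v\,dv=H_{ib}/(4M_i)$. The sets $V_b$ are disjoint, which gives the second sum. ∎

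Now draw $\theta$ uniformly. Given $\theta$, draw all cells independently, those of block $j$ from a law $\Pi_{\theta_j}$. A *plain* cell is $(1,\xi\gamma,\theta_j)$, where $\xi$ is a fair sign.

**Lemma C.2.** *Suppose that $B^3\ge40m$ and that:*

1. *each of $\Pi_\pm$ is a mixture giving weight at least $19/20$ to the plain cell, and has $\mathbb E(W-1)\le1/20$;*
2. *the laws of the samples of block $j$ given $\theta_j=1$ and given $\theta_j=-1$ are within total variation $1/10$.*

*Then every learner has $\mathbf{Suf}_{\hat f}\ge2^{-14}/B$ with probability at least $1/16$, over the parameters, the samples and its own randomness.*

*Proof.* Fix $(i,b)$, and take $\alpha,\beta$ from Lemma C.1 applied to $\hat f$. Define the events
$$\mathcal G=\{\alpha_{bb}\le\tfrac12\}\cup\{|\alpha_{bb}-\theta_j\beta_{jbb}|\ge\tfrac12\},\qquad\mathcal E_{ib}=\{\alpha_{bb}\le\tfrac12\}\cup\{|H_{ib}|\ge\tfrac\gamma2\}.$$
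For each output, $\mathcal G$ holds for at least one value of $\theta_j$. The samples outside block $j$ are independent of $\theta_j$ and of that block. Condition 2 therefore gives $\Pr(\mathcal G)\ge9/20$.

Condition on $\theta$, on all other cells, and on cell $(i,b)$ being plain. Then $H_{ib}$ equals $\xi\gamma(\alpha_{bb}-\theta_j\beta_{jbb})$ plus a function of the output alone. So each output in $\mathcal G$ lies in $\mathcal E_{ib}$ for at least one value of $\xi$.

Flipping $\xi$ changes only the label means of pair $i$ at level $b$, each by $2\gamma$. That level has probability at most $1/B$. The KL divergence between the two sample laws is thus at most
$$\frac{2m}B\cdot\frac{(2\gamma)^2}{3/16}\le\frac{44m\gamma^2}B.$$
By Pinsker's inequality and $B^3\ge40m$, the two output laws $P_\pm$ are within total variation $1/20$. The conditional probability of $\mathcal E_{ib}$ is at least
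$$\tfrac12(P_+\wedge P_-)(\mathcal G)\ge\tfrac12\Big(\tfrac{P_++P_-}2(\mathcal G)-\tfrac1{20}\Big).$$
The cell is plain with probability at least $19/20$, so averaging gives $\Pr(\mathcal E_{ib})\ge\frac12(\frac9{20}-\frac1{20}-\frac1{20})=\frac7{40}$.

Markov's inequality gives $\Pr(M_i>2B)\le1/20$. Let $\Xi$ be the fraction of indices $(i,b)$ for which $\mathcal E_{ib}$ holds and $M_i\le2B$. Then $\mathbb E\Xi\ge1/8$, so $\Pr(\Xi\ge1/16)\ge1/16$. Finally, Lemma C.1 and $dK\ge k/8$ give $\mathbf{Suf}_{\hat f}\ge\gamma\Xi/64$. ∎

### C.3 The calibrated case

Put
$$r_0=\max\big\{(d/km^3)^{1/6},(d/km^2)^{1/5}\big\},\qquad B=B_0=\lceil4/r_0\rceil.$$
Since $r_0\le m^{-1/3}$, we have $B^3\ge64m$. Since $k\ge50\sqrt m$, we have $B\le5(km^2)^{1/5}\le k/4$.

Let $\bar W=\max\{1,B/(2m)\}$. A cell is *heavy*, equal to $(\bar W,0,\theta_j)$, with probability $1/(20\bar W)$. Otherwise it is plain. Condition 1 of Lemma C.2 holds, and (4) gives $\mathbf{Cal}_{f_\theta}=0$. It remains to verify condition 2.

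**Step 1: reduction to one level.** Fix $\theta_j$ and one pair. Let $P$ be the law of its $2m$ samples. Let $P^0$ have the same law for the sequence of levels, with marks drawn independently from the laws $P_b^0$. Then $P^0$ does not depend on $\theta_j$.

Let $N_b$ be the number of samples at level $b$. Let $\mathcal I_b$ consist of the sequence of levels and the types (heavy or plain) of all other cells. Put $q_b=\Pr(b\text{ is plain}\,|\,\mathcal I_b)$. For a plain cell, the law of $N$ marks, averaged over $\xi$, has $\chi^2$ divergence from $(P_b^0)^{\otimes N}$ equal to
$$\chi_b(N)=\tfrac12\big[(1+\kappa_b\gamma^2)^N+(1-\kappa_b\gamma^2)^N\big]-1.$$
This vanishes for $N\le1$. The marks of a heavy cell follow $P_b^0$ exactly. So, given $\mathcal I_b$, the marks at level $b$ have $\chi^2$ divergence $q_b^2\chi_b(N_b)$, and they are independent of all other marks. The chain rule, convexity of KL, and $\mathrm{KL}\le\chi^2$ give
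$$\mathrm{KL}(P\|P^0)\le\sum_b\mathbb E[q_b^2\chi_b(N_b)].$$

**Step 2: a repeated level is likely to be heavy.** Let $M\ge B$ be the total weight of the pair if cell $b$ is plain. When $N_b\ge2$, Bayes' rule and $2m(\bar W-1)\le B$ give
$$\frac{1-q_b}{q_b}\ge\frac{\bar W^{N_b}}{20\bar W}\Big(1+\frac{\bar W-1}M\Big)^{-2m}\ge\frac{\bar W}{55}.$$
Hence
$$\mathbb E[q_b^2\chi_b(N_b)]\le\frac{55}{\bar W}\,\mathbb E[\mathbf 1\{b\text{ is plain}\}\chi_b(N_b)].$$
Given all types, with $b$ plain, $N_b$ is binomial with $2m$ trials and success probability at most $1/B$. Its generating function bounds the conditional mean of $\chi_b(N_b)$ by $\cosh(10m\gamma^2/B)-1\le(10m\gamma^2/B)^2$. Therefore
$$\mathrm{KL}(P\|P^0)\le\frac{m^2}{10\bar WB^5}.$$

**Step 3: the whole block.** The $K\le k/(4d)$ pairs are independent given $\theta_j$, and
$$K\cdot\mathrm{KL}(P\|P^0)\le\frac1{20}\min\Big\{\frac{km^2}{dB^5},\frac{km^3}{dB^6}\Big\}\le\frac1{20\cdot4^5}.$$
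Pinsker's inequality and the triangle inequality through $(P^0)^{\otimes K}$ give condition 2. By Lemma C.2, some distribution with $\mathcal F_0\ne\emptyset$ forces gap at least $2^{-14}/B_0$ with probability at least $1/16$.

### C.4 The approximately calibrated case

Let $0<\tau\le m^{-1/3}$, and put
$$r_1=\max\{(\tau/m)^{1/3},(\tau^2/m)^{1/5}\},\qquad L=\lceil2\log k\rceil+12,\qquad B=B_1=\lceil9L^3/r_1\rceil.$$
We show that gap $2^{-14}/B_1$ is forced with probability at least $1/20$. If $B_1>B_0$, this follows from Section C.3. So assume $B_1\le B_0\le k/4$. Since $r_1\le m^{-1/3}$, we have $B^3\ge729mL^9$. Define
$$\lambda=\frac{16mL}B,\quad\bar W=1+\frac1\lambda,\quad W_0=1+\frac1{\lambda L^2},\quad\Gamma=\frac{\sqrt{1+\lambda}}{8\lambda L^2},\quad p_0=\frac{5L^2\gamma^2}{\Gamma^2}.$$
Direct substitution gives $\Gamma\le W_0/8$ and
$$p_0\bar W=\frac{20mL^7}{B^3}\le\frac1{20},\qquad p_0\Gamma=\frac{40L^4\gamma^2\lambda}{\sqrt{1+\lambda}}\le3L^5\min\Big\{\frac m{B^3},\sqrt{\frac m{B^5}}\Big\}\le\frac\tau{80}.\tag{5}$$
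In particular, $\gamma\le\Gamma$.

**Step 1: moment matching.** We use two classical facts [18] about a polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$. Its derivative is bounded by $D^2$ there (Markov). At $|x|>1$, it is bounded by $(|x|+\sqrt{x^2-1})^D$ (Chebyshev).

Let $F(W,\zeta)$ be a polynomial of total degree at most $L$ with $|F|\le1$ on $\Omega=[W_0,\bar W]\times[-\Gamma,\Gamma]$. Chebyshev's bound in the variable $W$ gives
$$|F(1,\zeta)|\le\Big(\frac{L+1}{L-1}\Big)^L\le9\qquad\text{for }|\zeta|\le\Gamma.$$
The even part of $F(1,\cdot)$ is a polynomial of degree at most $L/2$ in $\zeta^2\in[0,\Gamma^2]$. Markov's bound then gives $|\int F\,d\Lambda|\le p_0$, where
$$\Lambda=\tfrac12(\delta_{(1,\gamma)}+\delta_{(1,-\gamma)})-\delta_{(1,0)}.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma^+-\sigma^-$ on $\Omega$, of total variation norm $\|\sigma\|\le p_0$, such that $\Sigma=\Lambda-\sigma$ annihilates all polynomials of degree at most $L$.

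**Step 2: the prior.** Let $\Pi_{\theta_j}$ be $(1+\|\sigma\|)^{-1}$ times the sum of three measures:

- the law of the plain cell;
- $\sigma^-$, with orientation $o=\theta_j$;
- $\sigma^+$, with orientation $o=-\theta_j$.

By (5), condition 1 of Lemma C.2 holds. By (4) and (5), $\mathbb E\,\mathbf{Cal}_{f_\theta}\le p_0\Gamma\le\tau/80$. So $\mathbf{Cal}_{f_\theta}\le\tau$ except with probability at most $1/80$.

**Step 3: Poisson samples.** Give each twin of pair $i$ an independent $\mathrm{Poisson}(\lambda M_i/2)$ number of samples. The mean is at least $8mL$, so a twin has fewer than $m$ samples with probability at most $\exp(-L)$. Otherwise, keeping $m$ of them in random order reproduces the original experiment.

Include the twin index $\iota$ in the mark, uniform under $P_b^0$. The cells now produce independent Poisson processes with intensities $\lambda(W+\zeta g)P_b^0$. For a fixed level, call their laws $P_{W,\zeta,o}$.

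For fixed $o$, the likelihood ratios of $P_{W,\zeta,o}$ and $P_{W',\zeta',o}$ with respect to $P_{\bar W,0,o}$ have inner product $\exp(J)$, where
$$J=\frac\lambda{\bar W}\big[(W-\bar W)(W'-\bar W)+\kappa_b\zeta\zeta'\big].$$
On the support of $\Sigma\otimes\Sigma$, we have $|J|\le\frac1{1+\lambda}+\frac5{64L^4}\le2$. The powers $J^l$ with $l\le L$ integrate to zero, and $\|\Sigma\|\le3$. By Cauchy–Schwarz,
$$\Big\|\int P_{W,\zeta,o}\,d\Sigma\Big\|_1^2\le\iint\exp(J)\,d\Sigma\,d\Sigma\le9\sum_{l>L}\frac{2^l}{l!}\le\exp(18-2L).$$
Because $P_{1,0,+}=P_{1,0,-}$, the laws of one cell's process under $\Pi_+$ and $\Pi_-$ differ by
$$\frac1{1+\|\sigma\|}\int(P_{W,\zeta,+}-P_{W,\zeta,-})\,d\Sigma.$$
Their total variation distance is therefore at most $\exp(9-L)$.

A block has $KB\le k^2$ independent cells. In the original experiment, its two laws are thus within total variation
$$k^2\exp(9-L)+4K\exp(-L)\le1/10.$$
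Lemma C.2 applies. With probability at least $\frac1{16}-\frac1{80}=\frac1{20}$, both $\mathbf{Cal}_{f_\theta}\le\tau$ and $\mathbf{Suf}_{\hat f}\ge2^{-14}/B_1$ hold. Averaging over the parameters yields the required distribution.

### C.5 Proof of Theorem 6.1

For the term $\tau$, let $X$ be constant and $\mathcal F=\{1/2\}$. Give $\lfloor k/2\rfloor$ subgroups label mean $\frac12+\tau$, the same number label mean $\frac12-\tau$, and any remaining subgroup label mean $\frac12$. Then $\mathcal F_\tau\ne\emptyset$, and every predictor has gap at least $\tau(k-1)/k$.

Section C.3 gives a constant multiple of $r_0$, which covers the last two terms. Section C.4 gives a constant multiple of $\omega_m(\tau)/\log^3k$ when $0<\tau\le m^{-1/3}$. When $\tau>m^{-1/3}$, we have $\omega_m(\tau)\le2\tau$, so the first construction covers this term. Choose the construction with the largest bound. ∎

### C.6 Proof of Proposition 6.2

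Use Section C.1 with $d=B=1$, so that $K\ge12$. Make all cells plain, but give the two members of each pair independent fair signs in place of $\iota\xi$. The predictor $f_\theta$ is still calibrated. After averaging over its sign, the single sample of each such subgroup has law $P_1^0$. The whole sample is therefore independent of $\theta$, and the event $\mathcal G$ in the proof of Lemma C.2 has probability at least $1/2$.

By Hoeffding's inequality, with probability at least $1-\exp(-K/8)\ge3/4$, at least $K/4\ge k/32$ pairs have opposite signs. The proof of Lemma C.1 applies to these pairs and to the anchor subgroups, since it holds for arbitrary values $c_v$. With probability at least $1/4$ both events hold, and then
$$\mathbf{Suf}_{\hat f}\ge\min\Big\{\frac\gamma{16},\ \frac k{32}\cdot\frac\gamma{4k}\Big\}=2^{-11}.\qquad∎$$
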